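\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LangCPL}{\cL_{CPL}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Nec}{\boxplus}
\newcommand{\imp}{\rightarrow}
\newcommand{\Ax}[1]{\mathsf{Ax#1}}
\newcommand{\br}[1]{[\![#1]\!]}

\title{A Short Completeness Proof for Hyperintensional Intention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent may intend a proposition without intending everything equivalent to it. Khaitovich and \"Ozg\"un capture this with problem-sensitive models, and they give a sound and strongly complete axiomatization for a language with a global modality and an intention operator on propositional formulas. Their completeness proof works with the necessary consequences of an agent's intentions, and needs a series of lemmas about these consequences. In this paper we give a shorter proof of the same theorem. We first fix the necessary truths, and then work with the intended formulas alone. One application of propositional compactness gives the truth condition for intention, and the seriality of the model is its special case for the constant $\bot$. Compactness of classical propositional logic is the only result we import.
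\end{abstract}

\section{Introduction}

What we intend does not include everything that comes with it. To borrow an example from Bratman \cite{bratman}, a runner may intend to run a marathon and foresee that this will wear down her shoes, while having no intention to wear them down. Khaitovich and \"Ozg\"un \cite{KO} argue that even necessary equivalence fails to transmit intention. Building on question-sensitive \cite{BG} and topic-sensitive \cite{berto,OB} theories of propositional attitudes, they require an intended proposition both to hold in all of the agent's conative alternatives and to be a partial solution to her decision problem.

Their main technical result \cite[Theorem 2]{KO} is that five axiom schemes for intention, added to $\mathsf{S5}$ for the global modality, are sound and strongly complete for this semantics. Their proof, the only one we know of, adapts a canonical model construction of Giordani \cite{giordani} and passes through eleven lemmas and a corollary. Our aim is to prove the same theorem, with the same language, axioms and models and for arbitrary sets of premises, by a simpler argument.

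The key idea concerns the order of the construction. We begin by fixing one set $N$ of necessary truths and taking as worlds all truth assignments that satisfy $N$. From then on, necessary consequence is just classical consequence modulo $N$, and no further reasoning in $\mathsf{S5}$ is needed. We take the alternatives to a world to be the worlds satisfying what is intended there. If they all satisfy $\alpha$, then by compactness a single intended formula necessarily implies $\alpha$, which is what the restricted closure axiom asks for. Since $\bot$ contains no atomic propositions, no decision problem excludes it, and the case $\alpha=\bot$ shows that alternatives exist.

The paper is organized as follows. Section~\ref{sec:logic} recalls the logic and states the theorem. Section~\ref{sec:earlier} reviews the existing proof, identifies the steps we avoid, and credits the ingredients we keep. Section~\ref{sec:proof} proves completeness, and Section~\ref{sec:conclusion} concludes. The verification of soundness is in Appendix~\ref{app:sound}.

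\section{The Logic of Intention and Its Axiomatization}\label{sec:logic}

The definitions in this section are those of \cite[Section 4]{KO}. Fix a countable set $\Prop$ of atomic propositions. The propositional language $\LangCPL$ and the full language $\cL$ are given, respectively, by
\[
\alpha ::= \top \mid p \mid \neg\alpha \mid (\alpha\lor\alpha) \mid (\alpha\land\alpha),
\qquad
\varphi ::= \alpha \mid \neg\varphi \mid (\varphi\lor\varphi) \mid (\varphi\land\varphi) \mid \Nec\varphi \mid I\alpha,
\]
where $p\in\Prop$. We read $\Nec\varphi$ as ``\emph{necessarily $\varphi$}'' and $I\alpha$ as ``\emph{the agent intends that $\alpha$}''. The letters $\alpha,\beta$ always range over $\LangCPL$. The connectives $\imp$ and $\leftrightarrow$ are the usual abbreviations, and $\bot:=\neg\top$. A finite conjunction may be empty, in which case it is $\top$. We write $\Var(\alpha)$ for the set of atomic propositions in $\alpha$, and $\overline{\alpha}$ for $\bigwedge_{p\in\Var(\alpha)}(p\lor\neg p)$, with the conjuncts in a fixed order.

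\begin{definition}[Problems model]\label{def:problems}
A problems model is a tuple $\cP=(P,\oplus,s)$ such that:
\begin{enumerate}
\item $P$ is a non-empty set, whose elements are called decision problems;
\item $\oplus$ is an idempotent, commutative and associative operation on $P$, and every subset of $P$ has a fusion, i.e., a least upper bound in the order given by $a\leq b$ iff $a\oplus b=b$;
\item $s$ assigns to each $p\in\Prop$ a $\leq$-upward closed set $s(p)\subseteq P$, and is extended to $\LangCPL$ by
\begin{align*}
s(\top)&=P, & s(\alpha\lor\beta)&=s(\alpha)\cap s(\beta),\\
s(\neg\alpha)&=s(\alpha), & s(\alpha\land\beta)&=\{a\oplus b \mid a\in s(\alpha),\ b\in s(\beta)\}.
\end{align*}
\end{enumerate}
\end{definition}

Intuitively, $s(\alpha)$ collects the problems to which $\alpha$ is a partial solution.

\begin{definition}[Problem-sensitive models and semantics]\label{def:semantics}
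A problem-sensitive model is a tuple $\cM=(W,R,\cP,f,V)$, where $W$ is a non-empty set, $R\subseteq W\times W$ is serial, $\cP=(P,\oplus,s)$ is a problems model, $f:W\to P$, and $V:\Prop\to 2^W$. Write $R(w)=\{v\mid wRv\}$ and $\br{\varphi}=\{w\mid \cM,w\models\varphi\}$. The clauses for $\top,\neg,\lor,\land$ are classical, and
\[
\begin{array}{lll}
\cM,w\models p & \text{iff} & w\in V(p),\\
\cM,w\models \Nec\varphi & \text{iff} & \br{\varphi}=W,\\
\cM,w\models I\alpha & \text{iff} & R(w)\subseteq\br{\alpha} \text{ and } f(w)\in s(\alpha).
\end{array}
\]
\end{definition}

Here $R(w)$ is the set of conative alternatives to $w$, and $f(w)$ is the problem the agent faces at $w$. Table~\ref{tbl:log} lists the axioms and rules of the system $\Log$. Among them, $\Ax3$ expresses consistency, $\Ax4$ expresses agglomeration and its converse, and $\Ax5$ is the restricted closure principle.

\begin{table}[ht]
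\centering
\begin{tabular}{ll}
\toprule
\textbf{Label} & \textbf{Axiom / Rule}\\
\midrule
(CPL) & classical tautologies in $\cL$ and Modus Ponens (MP)\\
($\mathsf{S5}_\Nec$) & ($\mathsf K$) $\Nec(\varphi\imp\psi)\imp(\Nec\varphi\imp\Nec\psi)$ \qquad ($\mathsf T$) $\Nec\varphi\imp\varphi$\\
 & ($\mathsf 4$) $\Nec\varphi\imp{\Nec}{\Nec}\varphi$ \qquad ($\mathsf 5$) $\neg{\Nec}\varphi\imp{\Nec}\neg{\Nec}\varphi$\\
 & ($\mathsf{Nec}$) from $\varphi$ infer $\Nec\varphi$\\
($\Ax1$) & $I\top$\\
($\Ax2$) & $I\alpha\imp I\overline{\alpha}$\\
($\Ax3$) & $I\alpha\imp\neg I\neg\alpha$\\
($\Ax4$) & $(I\alpha\land I\beta)\leftrightarrow I(\alpha\land\beta)$\\
($\Ax5$) & $\Nec(\beta\imp\alpha)\imp((I\beta\land I\overline{\alpha})\imp I\alpha)$\\
\bottomrule
\end{tabular}
\caption{The system $\Log$ of \cite{KO}.}\label{tbl:log}
\end{table}

We identify $\Log$ with its set of theorems. Derivability and consequence are the standard local notions: $\Gamma\vdash\varphi$ means that $\gamma\imp\varphi\in\Log$ for some finite conjunction $\gamma$ of members of $\Gamma$, and $\Gamma\models\varphi$ means that, in every problem-sensitive model, $\varphi$ holds at each world where all members of $\Gamma$ hold. We can now state the result to be proved.

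\begin{theorem}[Khaitovich and \"Ozg\"un]\label{thm:main}
$\Log$ is sound and strongly complete for the class of all problem-sensitive models: for all $\Gamma\subseteq\cL$ and $\varphi\in\cL$, we have $\Gamma\vdash\varphi$ iff $\Gamma\models\varphi$.
\end{theorem}

\section{Defining Alternatives via Necessary Consequences}\label{sec:earlier}

The closest relative of our argument is the proof in \cite[Appendix B]{KO}. It starts from all maximally consistent sets, and lets $\Delta$ be an alternative to $\Gamma$ when $\Delta$ includes
\[
\Gamma[I]=\{\varphi\in\cL \mid I\beta\land\Nec(\beta\imp\varphi)\in\Gamma \text{ for some }\beta\in\LangCPL\}.
\]
Four facts about this auxiliary set are then established, each by its own reasoning in $\mathsf{S5}_\Nec$:
\begin{enumerate}
\item\label{it:incl} every alternative to $\Gamma$ lies in the $\Nec$-equivalence class of $\Gamma$;
\item\label{it:conj} $\Gamma[I]$ is closed under finite conjunctions;
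\item\label{it:cons} $\Gamma[I]$ is consistent, which yields seriality;
\item\label{it:exist} if $I\overline\alpha\in\Gamma$ and $I\alpha\notin\Gamma$, then some alternative to $\Gamma$ contains $\neg\alpha$.
\end{enumerate}

We do without $\Gamma[I]$. Our alternatives are chosen inside a fixed set of worlds, so (\ref{it:incl}) does not arise. For the intended formulas themselves, closure under conjunction is an axiom, so (\ref{it:conj}) is not needed. The work of (\ref{it:exist}) is done by one application of compactness, and (\ref{it:cons}), which in \cite{KO} takes a separate derivation through $\Ax2$, $\Ax3$, $\Ax5$ and a derived principle, becomes the case $\alpha=\bot$. In addition, one identity for $s$ replaces the two inductions on $s$ used in that proof, and also gives soundness.

The ingredients we keep are known. The formulas $\overline\alpha$ go back to \cite{giordani}. The power set problems model and the function $f$ below are taken from \cite{KO}, who draw on Siemers \cite{siemers} for the former and on awareness logic \cite{FH} for the latter. Restricting to worlds with the same necessary truths is the standard treatment of the global modality \cite{GP,BRV}. Our definition of $R$ has the form of the usual canonical relation of a normal modal logic \cite{BRV}; for attitudes that are not deductively closed, the same definition appears in Lorini's belief base semantics \cite{lorini}. The model we obtain is in fact the canonical model of \cite{KO}, described differently. Our contribution is the shorter argument that this description permits.

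\section{A Short Proof of Completeness}\label{sec:proof}

\subsection{Reducing solutions to atomic propositions}

Whether a formula is a partial solution to a problem depends only on its atomic propositions.

\begin{lemma}\label{lem:s}
In every problems model, $s(\alpha)=\bigcap_{p\in\Var(\alpha)}s(p)$, the empty intersection being $P$.
\end{lemma}
\begin{proof}
If $X,Y\subseteq P$ are upward closed, then $\{a\oplus b\mid a\in X,\ b\in Y\}=X\cap Y$: each $a\oplus b$ lies above both $a$ and $b$, and each $c\in X\cap Y$ equals $c\oplus c$. Now use induction on $\alpha$. Intersections of the sets $s(p)$ are upward closed, so this identity settles the case of $\land$. The other cases are immediate from Definition~\ref{def:problems}.
\end{proof}

\subsection{Necessity, Intention, and Completeness}

Regard $\cL$ as a classical propositional language whose atoms are the formulas $p$, $\Nec\varphi$ and $I\alpha$. An \emph{assignment} gives these atoms arbitrary truth values, and we identify it with the set of formulas it makes true by the truth tables. A \emph{theory} is a subset of $\cL$ that contains all tautologies and is closed under MP. Every assignment is a theory, and so is $\Log$.

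Propositional compactness says that a tautological consequence of a set of formulas is a tautological consequence of a finite subset \cite[Section 1.7]{enderton}. We use it in the following form.
\begin{quote}
\textbf{(C)} \emph{Let $X$ be a theory and $\Sigma\subseteq\cL$. If every assignment that includes $X\cup\Sigma$ contains $\chi$, then $\sigma\imp\chi\in X$ for some finite conjunction $\sigma$ of members of $\Sigma$.}
\end{quote}
Indeed, compactness gives such a $\sigma$ and $\xi_1,\dots,\xi_k\in X$ for which $\xi_1\imp(\cdots\imp(\xi_k\imp(\sigma\imp\chi)))$ is a tautology, and we apply MP $k$ times.

\begin{definition}[The model of an assignment]\label{def:model}
Fix an assignment $u\supseteq\Log$. Put $N=\{\varphi\mid\Nec\varphi\in u\}$ and, for any assignment $w$, put $J(w)=\{\beta\mid I\beta\in w\}$. Define $\cM_u=(W,R,\cP,f,V)$ by
\begin{align*}
W&=\{w\mid w\text{ is an assignment and }N\subseteq w\}, & V(p)&=\{w\in W\mid p\in w\},\\
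R(w)&=\{v\in W\mid J(w)\subseteq v\}, & f(w)&=\{p\mid p\lor\neg p\in J(w)\},\\
\cP&=(2^{\Prop},\cup,s), & s(p)&=\{A\subseteq\Prop\mid p\in A\}.
\end{align*}
\end{definition}

Here $\cP$ is a problems model: its order is inclusion, fusions are unions, and each $s(p)$ is upward closed. The set $N$ includes $\Log$ by $\mathsf{Nec}$ and is closed under MP by $\mathsf K$. Hence $N$ is a theory, and every $w\in W$ contains all the axioms. By $\mathsf T$, we have $u\in W$. The next two lemmas show that membership in a world obeys the two modal clauses of Definition~\ref{def:semantics}.

\begin{lemma}[Necessity]\label{lem:nec}
For all $w\in W$ and $\varphi\in\cL$: $\Nec\varphi\in w$ iff $\varphi\in N$ iff $\varphi\in v$ for all $v\in W$.
\end{lemma}
\begin{proof}
If $\varphi\in N$, then $\Nec\varphi\in N\subseteq w$, by axiom $\mathsf 4$ at $u$. If $\varphi\notin N$, then $\neg{\Nec}\varphi\in N\subseteq w$, by axiom $\mathsf 5$ at $u$. The second equivalence follows from the definition of $W$ and from (C) with $X=N$ and $\Sigma=\emptyset$.
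\end{proof}

\begin{lemma}[Intention]\label{lem:int}
For all $w\in W$ and $\alpha\in\LangCPL$:
\[
I\alpha\in w\quad\text{iff}\quad \alpha\in v\text{ for all }v\in R(w),\text{ and }f(w)\in s(\alpha).
\]
\end{lemma}
\begin{proof}
A finite conjunction belongs to $J(w)$ iff all its conjuncts do, by $\Ax4$ and, for the empty conjunction, $\Ax1$. Applying this to $\overline\alpha$, and then using Lemma~\ref{lem:s}, we get
\begin{equation}\label{eq:bar}
I\overline\alpha\in w\quad\text{iff}\quad\Var(\alpha)\subseteq f(w)\quad\text{iff}\quad f(w)\in s(\alpha).
\end{equation}

\noindent($\Rightarrow$) The first condition holds by the definition of $R$, and the second by $\Ax2$ and \eqref{eq:bar}.

\smallskip
\noindent($\Leftarrow$) The set $R(w)$ consists of all assignments that include $N\cup J(w)$. So (C) gives a finite conjunction $\beta$ of members of $J(w)$ with $\beta\imp\alpha\in N$. Now $w$ contains $I\beta$ by the first sentence of this proof, $\Nec(\beta\imp\alpha)$ by Lemma~\ref{lem:nec}, and $I\overline\alpha$ by \eqref{eq:bar}. By $\Ax5$, it contains $I\alpha$.
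\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness is checked in Appendix~\ref{app:sound}. For completeness, suppose $\Gamma\nvdash\varphi$. By (C) with $X=\Log$ and $\Sigma=\Gamma$, there is an assignment $u\supseteq\Log\cup\Gamma$ with $\varphi\notin u$. Consider $\cM_u$.

If some $R(w)$ were empty, Lemma~\ref{lem:int} would give $I\neg\top\in w$, because $s(\neg\top)$ contains every problem. This contradicts $\Ax1$ and $\Ax3$. So $R$ is serial, and $\cM_u$ is a problem-sensitive model.

By induction on $\psi\in\cL$, we have $\cM_u,w\models\psi$ iff $\psi\in w$, for all $w\in W$. The atomic case is the definition of $V$, the cases of $\top,\neg,\lor,\land$ hold because $w$ is an assignment, and the cases of $\Nec$ and $I$ follow from the induction hypothesis by Lemmas~\ref{lem:nec} and~\ref{lem:int}. Thus every member of $\Gamma$ is true at $u$, while $\varphi$ is false there. Hence $\Gamma\not\models\varphi$.
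\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have proved the completeness theorem of \cite{KO} from propositional compactness, with one lemma for the solution function and one for each modality. The proof also displays what each axiom is for. The $\mathsf{S5}$ principles serve only to set up the worlds and to prove Lemma~\ref{lem:nec}. The axioms $\Ax1$, $\Ax2$, $\Ax4$ and $\Ax5$ give the truth condition for intention. The axiom $\Ax3$ enters only for seriality, so the same proof shows that $\Log$ without $\Ax3$ is sound and strongly complete when $R$ is not required to be serial.

Two features of the logic are essential to the argument. Agglomeration turns the finitely many intentions supplied by compactness into a single one, and Lemma~\ref{lem:s} lets a set of atomic propositions stand for a decision problem. It would be interesting to know whether an equally short proof is available for logics of intention that give up either feature.

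\appendix
\section{Proof of Theorem~\ref{thm:main}: Soundness of $\Log$}\label{app:sound}

The connectives are classical and $\Nec$ quantifies over all worlds. So the axioms of CPL and $\mathsf{S5}_\Nec$ are valid, and MP and $\mathsf{Nec}$ preserve validity.

For the remaining axioms, take any problem-sensitive model $\cM$ and any world $w$. The formula $\overline\alpha$ is true everywhere, and $s(\overline\alpha)=s(\alpha)$ by Lemma~\ref{lem:s}. Hence
\begin{equation}\label{eq:sound}
\cM,w\models I\overline\alpha\quad\text{iff}\quad f(w)\in s(\alpha).
\end{equation}
\begin{description}
\item[$\Ax1$:] We have $\br{\top}=W$ and $s(\top)=P$.
\item[$\Ax2$:] If $I\alpha$ holds at $w$, then $f(w)\in s(\alpha)$, and \eqref{eq:sound} applies.
\item[$\Ax3$:] The non-empty set $R(w)$ cannot be included in both $\br{\alpha}$ and $\br{\neg\alpha}$.
\item[$\Ax4$:] We have $\br{\alpha\land\beta}=\br{\alpha}\cap\br{\beta}$ and, by Lemma~\ref{lem:s}, $s(\alpha\land\beta)=s(\alpha)\cap s(\beta)$.
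\item[$\Ax5$:] If $\Nec(\beta\imp\alpha)$, $I\beta$ and $I\overline\alpha$ hold at $w$, then $R(w)\subseteq\br{\beta}\subseteq\br{\alpha}$, and $f(w)\in s(\alpha)$ by \eqref{eq:sound}.
\end{description}
Thus every theorem of $\Log$ is valid. If $\Gamma\vdash\varphi$, then $\gamma\imp\varphi$ is valid for some finite conjunction $\gamma$ of members of $\Gamma$, and so $\Gamma\models\varphi$. \qed

\end{document}
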